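\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{question*}{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title[Replica symmetry is monotone in temperature]{Replica symmetry is monotone in temperature for mixed $p$-spin glasses with Ising spins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether cooling can restore replica symmetry in a mixed $p$-spin glass with Ising spins, and we prove that it cannot. For every mixture, and every constant or i.i.d.\ integrable external field of fixed physical strength $H$, the Parisi measure is a single atom exactly when $\beta\le\beta_c(H)$. The function $\beta_c$ is continuous, and it is locally Lipschitz for $H>0$. Thus the Replica Symmetric phase is star-shaped and is bounded by one curve, whether or not this curve is given by the de Almeida--Thouless condition. We also prove that, at nonzero field, the generalized de Almeida--Thouless line is a single real analytic curve. This answers a question of Jagannath and Tobasco for all models. Finally, we show that there is no such monotonicity in the field: for suitable mixtures, raising a constant field at fixed temperature breaks and restores replica symmetry arbitrarily many times.
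\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the set of parameters at which the Parisi functional is minimized by a Dirac mass. A \emph{model} is a power series $\xi_0(t)=\sum_{p\ge2}c_pt^p$ with radius of convergence larger than one, whose coefficients are non-negative and not all zero. Throughout, $\zeta$ is a real random variable with
\begin{equation}\label{eq:zeta}
\E|\zeta|<\infty\qquad\text{and}\qquad P(\zeta\neq0)>0 .
\end{equation}
For $\beta>0$ and $h\ge0$, put $\xi=\beta^2\xi_0$. The Parisi functional with external field $h\zeta$ is
\[
\cP(\mu)=\E u_\mu(0,h\zeta)-\frac12\int_0^1\xi''(t)\,\mu[0,t]\,t\,dt,\qquad \mu\in\Pr([0,1]),
\]
where $u_\mu$ is the weak solution \cite{JT16} of
\[
\partial_tu+\frac{\xi''(t)}2\left(u_{xx}+\mu[0,t]\,u_x^2\right)=0,\qquad u(1,x)=\log\cosh x .
\]
The choice $\zeta\equiv1$ is the usual constant field. The functional is strictly convex \cite{AC15}. Its minimizer is the \emph{Parisi measure}, and its minimum $F(\beta,h)$ is the free energy. The Replica Symmetric phase is
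\[
RS=\{(\beta,h):\text{the Parisi measure is a Dirac mass}\},
\]
and its complement is the Replica Symmetry Breaking (RSB) phase.

Jagannath and Tobasco \cite{JT17} studied $RS$ for general models by comparing it with the region cut out by a generalized de Almeida--Thouless (AT) condition. They showed that the two agree at low enough temperature when $h$ is bounded away from zero. The two regions do not agree in general \cite{MS26}. Where they differ, membership in $RS$ is decided by a global minimization problem, and it is not clear that the phase diagram has the familiar form of two connected regions separated by a curve. We therefore ask the following.

\begin{question*}
Can a mixed $p$-spin glass in the RSB phase become Replica Symmetric again when it is cooled?
\end{question*}

The parameter $h$ includes a factor of the inverse temperature. The physical field strength is $H=h/\beta$, and cooling a given system moves $(\beta,h)$ outward along a ray through the origin. The question is thus whether $RS$ is star-shaped. We show that it always is, and that the corresponding statements for the two coordinate directions are false.

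\subsection{Statement of main results}

Our main result is the following.

\begin{theorem}\label{thm:main}
For any model $\xi_0$ and any $\zeta$ satisfying \eqref{eq:zeta}, there is a continuous function $\beta_c:[0,\infty)\to(0,\infty)$, locally Lipschitz on $(0,\infty)$, such that
\[
(\beta,\beta H)\in RS\quad\Longleftrightarrow\quad \beta\le\beta_c(H).
\]
\end{theorem}

\begin{corollary}\label{cor:main}
In the setting of Theorem \ref{thm:main}, the RS and RSB phases are both connected. For each $H\ge0$, the function $\beta\mapsto F(\beta,\beta H)$ is real analytic on $(0,\beta_c(H))$ and is not analytic at $\beta_c(H)$.
\end{corollary}

\begin{remark}
No assumption is made on whether the transition at $\beta_c$ is continuous or discontinuous. The theorem says nothing about further transitions inside the RSB phase, which do occur \cite{Zhou26}.
\end{remark}

To state the next result we recall the definitions of \cite{JT17}, with $h\zeta$ in place of $h$. Let $Z$ be a standard Gaussian independent of $\zeta$. For $q\in[0,1]$, put
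\begin{equation}\label{eq:Y}
Y=h\zeta+\sqrt{\xi'(q)}\,Z,
\end{equation}
and define
\begin{align*}
Q_*(\beta,h)&=\{q\in[0,1]:\E\tanh^2Y=q\},\\
\alpha(q,\beta,h)&=\xi''(q)\,\E\sech^4Y,\\
\alpha(\beta,h)&=\min_{q\in Q_*}\alpha(q,\beta,h).
\end{align*}
The set $Q_*$ is compact and non-empty, and it does not contain $1$. We call $q\in Q_*$ \emph{stable} if $\alpha(q,\beta,h)\le1$. The set $\{\alpha(\beta,h)=1\}$ is the generalized AT line. In \cite[Sect.~8.7]{JT17} it is asked whether this set is in fact a curve.

\begin{theorem}\label{thm:AT}
For any model $\xi_0$ and any $\zeta$ satisfying \eqref{eq:zeta}, there is a real analytic function $\beta_{AT}:(0,\infty)\to(0,\infty)$ with the following properties for every $H>0$.
\begin{enumerate}
\item The numbers $\alpha(\beta,\beta H)-1$ and $\beta-\beta_{AT}(H)$ have the same sign, and vanish together.
\item If $\beta\le\beta_{AT}(H)$, then $Q_*(\beta,\beta H)$ has exactly one stable element $q_*$. It is the smallest element of $Q_*$, and it is strictly increasing in $\beta$.
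\end{enumerate}
\end{theorem}

\begin{remark}
The restriction to $H>0$ is needed, since $\alpha(\beta,0)=0$ for all $\beta$ when $\xi_0''(0)=0$. We do not claim that $Q_*$ is a singleton.
\end{remark}

The link between the two theorems is a monotonicity formula. Given $\mu$, write $u=u_\mu$, let $X$ solve the Auffinger--Chen SDE
\[
dX_t=\xi''(t)\mu[0,t]u_x(t,X_t)\,dt+\sqrt{\xi''(t)}\,dW_t,\qquad X_0=h\zeta,
\]
and set
\begin{equation}\label{eq:gG}
g(t)=\E u_x^2(t,X_t)-t,\qquad G_\mu(t)=\frac12\int_t^1\xi''(y)g(y)\,dy .
\end{equation}
The function $G_\mu$ is the first variation of $\cP$ at $\mu$.

\begin{proposition}\label{prop:mono}
Let $H>0$, $h=\beta H$, $\beta\le\beta_{AT}(H)$ and $\mu=\delta_{q_*}$. Then for $q_*<t\le1$,
\[
\beta\frac{d}{d\beta}g(t)\ \ge\ 2\left(\xi'(t)-\xi'(q_*)\right)\E u_{xx}^2(t,X_t)\ >\ 0 .
\]
The derivative is taken with $H$ and $t$ fixed, and it includes the dependence of $q_*$ on $\beta$.
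\end{proposition}

Our last result shows that rays cannot be replaced by the lines $\beta=\text{const.}$ or $h=\text{const.}$ In particular, $\beta_c(H)$ can oscillate any number of times.

\begin{theorem}\label{thm:reentrance}
Let $\zeta\equiv1$.
\begin{enumerate}
\item Let $\xi_0$ be a model, and let $\beta,\eta>0$ and $k\ge1$. There are a polynomial model $\pi$ with $\pi(1)<\eta$ and fields $0<h_0<h_1<\dots<h_{2k}$ such that, for the model $\xi_0+\pi$, the point $(\beta,h_j)$ is in $RS$ if and only if $j$ is even.
\item There are $\eps,h>0$ and $p\geq 3$ such that, for the model $t^2/2+\eps t^p$, we have $(1,h)\notin RS$ and $(2,h)\in RS$.
\end{enumerate}
\end{theorem}

\subsection{Outline of the proofs and discussion}

\subsubsection{The overlap as a parameter}
Along a ray, the equation $\E\tanh^2Y=q$ may have several solutions $q$ for a given $\beta$, but it has exactly one solution $\beta$ for a given $q$. All fixed points therefore lie on one analytic curve. On the stable part of this curve, an infinitesimal cooling acts on the law of $Y$ through the operator
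\[
y\,\partial_y+\frac\kappa2\,\partial_y^2,\qquad \kappa=\xi''(q)\,\beta\frac{dq}{d\beta}.
\]
The first term is a dilation. The second comes from the growth of the overlap. The two can have opposite effects, and $\kappa$ can be large.

\subsubsection{The monotonicity formula}
After time $q$, the process $X$ is a time change of the diffusion with generator $\frac12\partial_y^2+\tanh y\,\partial_y$. When $q$ grows, the time left for this diffusion shrinks, and this cancels the second order term above. What remains is the vector field $(y-\kappa\tanh y)\partial_y$, which changes sign at most once on $(0,\infty)$. The AT condition determines the sign of its average effect on $\sech^2y$. A concavity property of the diffusion transfers this sign to all later times.

\subsubsection{Transversality}
The formula applies only while the fixed point is stable, so we must also show that stability cannot be lost and then regained. We prove that $\alpha$ has positive derivative along the curve wherever $\alpha=1$. The model is eliminated from this statement by the log-convexity of $x\mapsto\xi_0'(e^x)$. We are left with an inequality for an arbitrary Gaussian convolution, Lemma \ref{lem:key}, which is the main technical step.

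\subsubsection{Outline of paper}
Sect.~\ref{sec:background} discusses earlier work, and Sect.~\ref{sec:opt} puts the optimality conditions in the form we need. Sect.~\ref{sec:AT} deduces Theorem \ref{thm:AT} from Lemma \ref{lem:key}, which is proved in Sect.~\ref{sec:key}. Proposition \ref{prop:mono}, Theorem \ref{thm:main} and Corollary \ref{cor:main} are proved in Sect.~\ref{sec:RS}, and Theorem \ref{thm:reentrance} in Sect.~\ref{sec:re}. Two routine facts are left to the appendix.

\section{Background and relation to previous results}\label{sec:background}

Let $H_N$ be the centered Gaussian process on $\{-1,1\}^N$ with covariance $N\xi(\sigma^1\cdot\sigma^2/N)$. For $\zeta\equiv1$, the Parisi formula \cite{Tal06,Pan14} states that
\begin{equation}\label{eq:parisi}
\lim_{N\to\infty}\frac1N\E\log\sum_\sigma e^{H_N(\sigma)+h\sum_i\sigma_i}=\log2+F(\beta,h).
\end{equation}
A general $\zeta$ corresponds to the field $h\sum_i\zeta_i\sigma_i$, where the $\zeta_i$ are i.i.d.\ copies of $\zeta$. We work with the variational problem throughout, and we use \eqref{eq:parisi} only in Sect.~\ref{sec:re}.

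At zero field it is well known that the RS phase is an interval of temperatures. In that case the candidate minimizer is $\delta_0$ for every $\beta$, so the difficulty described above is absent. For pure models at zero field, Zhou \cite{Zhou24,Zhou26} has determined the whole sequence of phases.

In a field, the sharpest results are for the Sherrington--Kirkpatrick (SK) model $\xi_0=t^2/2$. Toninelli \cite{Ton02} proved that the condition of de Almeida and Thouless \cite{AT78} is necessary for replica symmetry. It was shown to be sufficient by Chen \cite{Chen21} for a centered Gaussian field, and by Lopatto \cite{Lop26a} for a constant field. The closest result to ours is \cite[Proposition 1.2]{Lop26a}. It states that for the SK model in a constant field, the AT line is the graph of a smooth increasing function $h_{AT}(\beta)$. In these works the phase boundary is understood because it coincides with the AT line, and $Q_*$ is a singleton by the Lata\l a--Guerra lemma.

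For general models in a constant field, the first order characterization of the Parisi measure is due to Jagannath and Tobasco \cite{JT17} and to Chen \cite{Chen17}. It is our starting point. The fact that the fixed point equation is non-degenerate at stable points is observed in \cite[Sect.~8.7]{JT17}, where it is used to study almost every level set of $\alpha$. Mourrat and Schertzer \cite{MS26} showed that the AT condition can fail to imply replica symmetry, even when $\xi_0''(0)>0$. Hence Theorem \ref{thm:main} cannot be read off from a description of the AT line. To our knowledge, neither the monotonicity in temperature nor the connectedness of the phases was known for general models in a field.

Such monotonicity is not a general feature of spin glasses. Inverse freezing is predicted for the Ghatak--Sherrington model, whose spins take three values \cite{GS77,CL05}. In Ising $p$-spin models with a ferromagnetic bias, cooling can destroy ferromagnetic order \cite{Pei26}.

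Several of our tools have precedents. Correlation inequalities for monotone functions of $|Y|$ are used in \cite{Chen21,Lop26a} to study $g$ at a fixed temperature. The representation \eqref{eq:phi} below is the decomposition of a Gaussian channel into binary symmetric channels, a standard device in coding theory \cite{RU08}. The examples of Sect.~\ref{sec:re} add a term of very high degree, which acts like a random energy model \cite{Der81}. Aronow and Lopatto \cite{AL26} iterate such perturbations at zero field to construct $k$RSB phases.

\section{Optimality conditions for Dirac masses}\label{sec:opt}

\subsection*{Notation}
We write $m(y)=\tanh y$ and $v(y)=\sech^2y=1-m^2(y)$. Inside an expectation, these functions are evaluated at $Y$. We will use the identities
\begin{equation}\label{eq:derivs}
v'=-2mv,\qquad (mv)'=v^2-2m^2v,\qquad (v^2)'=-4mv^2,\qquad (mv^2)'=v^2(1-5m^2).
\end{equation}

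By \cite[Proposition 1.1]{JT17},
\begin{equation}\label{eq:opt}
\mu\text{ is the Parisi measure}\quad\Longleftrightarrow\quad\mu\left(\{t:G_\mu(t)=\min G_\mu\}\right)=1 .
\end{equation}
This is stated there for constant fields. The extension to \eqref{eq:zeta} is explained in Sect.~\ref{sec:app-field}.

Let $\mu=\delta_q$, and define
\[
r(s,y)=e^{-s/2}\sech(y)\,\E\sech(y+\sqrt s\,Z),\qquad s\ge0,\ y\in\R .
\]
We recall some standard formulas from \cite[Sects.~3.4, 8.2 and 8.3]{JT17}. The variable $X_q$ has the law of $Y$. We have $u_x(t,\cdot)=m$ for $t\ge q$, while $u$ solves a backward heat equation for $t\le q$. It\^o's lemma gives
\begin{equation}\label{eq:gprime}
g'(t)=\xi''(t)\,\E u_{xx}^2(t,X_t)-1,\qquad 0\le t\le 1,
\end{equation}
and Girsanov's theorem gives
\begin{equation}\label{eq:g}
g(t)=1-t-\E r(s,Y),\qquad s=\xi'(t)-\xi'(q),\qquad q\le t\le1 .
\end{equation}
In particular, $g(q)=\E m^2-q$ and $g'(q)=\alpha(q,\beta,h)-1$. Comparing the two formulas, we see that $\E u_{xx}^2(t,X_t)=-\E r_s(s,Y)$ for $t\ge q$.

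\begin{lemma}\label{lem:r}
The function $r$ is smooth on $[0,\infty)\times\R$. It and all of its derivatives are Schwartz functions of $y$, locally uniformly in $s$. Moreover,
\begin{equation}\label{eq:r}
r_s=\tfrac12r_{yy}+m\,r_y,\qquad 0<-r_s\le r\le e^{-s/2}\sech y .
\end{equation}
Finally, $r(s,y)=\phi_s(v(y))$, where $\phi_s$ is concave on $[0,1]$ and $0<\phi_s'\le1$.
\end{lemma}

\begin{proof}
The function $f=r\cosh y$ solves $f_s=\frac12(f_{yy}-f)$ with initial data $\sech$. So all of its derivatives are bounded, which gives the regularity claim. Substituting $f=r\cosh y$ gives the equation for $r$. Since $\frac12(\sech''-\sech)=-\sech^3$, we have
\[
-r_s=e^{-s/2}\sech(y)\,\E\sech^3(y+\sqrt s\,Z),
\]
and the bounds follow. For the last claim, use the symmetry of $Z$ and the identity
\[
\sech(y+x)+\sech(y-x)=\frac{2\cosh y\cosh x}{\cosh^2y+\sinh^2x}.
\]
They show that $r(s,y)=\phi_s(v(y))$ with
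\begin{equation}\label{eq:phi}
\phi_s(x)=e^{-s/2}\,\E\frac{x\cosh(\sqrt sZ)}{1+x\sinh^2(\sqrt sZ)} .
\end{equation}
The integrand is increasing and concave in $x$, and $\phi_s'(0)=1$.
\end{proof}

For $\mu=\delta_q$ and $t\in[q,1]$, set
\[
D(t)=\int_q^t\xi_0''(y)g(y)\,dy=\frac2{\beta^2}\left(G_\mu(q)-G_\mu(t)\right).
\]
The next lemma is essentially contained in \cite[Sects.~3 and 4]{JT17}.

\begin{lemma}\label{lem:crit}
The measure $\delta_q$ is the Parisi measure if and only if $q\in Q_*$ and $D\le0$ on $[q,1]$. In that case $q$ is stable.
\end{lemma}

\begin{proof}
Note that $\xi''>0$ on $(0,1]$. Suppose that $q$ minimizes $G_{\delta_q}$. Then $D\le0$, and $q<1$ because $g(1)<0$. If $q>0$, then $g(q)=0$. If $q=0$, minimality gives $g(0)\le0$, while $g(0)=\E m^2\ge0$. In both cases $q\in Q_*$.

Conversely, suppose that $q\in Q_*$ and $D\le0$. Then $q<1$ and $g(q)=0$, so $g'(q)\le0$. That is, $q$ is stable. For $t\le q$, the variable $u_{xx}(t,X_t)$ is a conditional expectation of $v(X_q)$. By \eqref{eq:gprime}, Jensen's inequality and the monotonicity of $\xi''$, we get $g'(t)\le g'(q)\le0$. Hence $g\ge0$ on $[0,q]$, and $q$ minimizes $G_{\delta_q}$ on all of $[0,1]$. Now apply \eqref{eq:opt}.
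\end{proof}

\begin{corollary}\label{cor:closed}
The set $RS$ is closed in $(0,\infty)\times[0,\infty)$, and it contains every point with $\xi''(1)\le1$.
\end{corollary}

\begin{proof}
By \eqref{eq:g}, the conditions of Lemma \ref{lem:crit} are closed in $(\beta,h,q)$, and $q$ ranges over a compact set. If $\xi''(1)\le1$, then $g'\le0$ on $[q,1]$ for any $q\in Q_*$, so $D\le0$.
\end{proof}

\section{The AT line}\label{sec:AT}

In this section $H>0$ and $h=\beta H$. We describe the set of fixed points along the ray, state the main technical lemma, and use it to prove Theorem \ref{thm:AT}. Write
\begin{equation}\label{eq:AKL}
A=\E v^2,\qquad K=\E[Ymv],\qquad L=\E[m^2v].
\end{equation}

\subsection{The curve of fixed points}

\begin{lemma}\label{lem:curve}
There is a positive function $b(q)=b(q,H)$, real analytic on $(0,1)\times(0,\infty)$, such that
\[
Q_*(\beta,\beta H)=\{q\in(0,1):b(q)=\beta\}.
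\]
The function $a(q)=\alpha(q,b(q),b(q)H)$ is also real analytic in $(q,H)$. Both $a$ and $b$ tend to $0$ as $q\to0$ and to $\infty$ as $q\to1$. At $\beta=b(q)$ we have
\begin{equation}\label{eq:bprime}
\frac{b'(q)}{b(q)}=\frac{1-a(q)+2\xi''(q)L}{2K}.
\end{equation}
\end{lemma}

\begin{proof}
Write $Y=\beta V_q$ with $V_q=H\zeta+\sqrt{\xi_0'(q)}Z$, and let $\Phi(\beta,q)=\E m^2(\beta V_q)-q$. We have $\Phi(\beta,0)>0$ by \eqref{eq:zeta}, and $\Phi(\beta,1)<0$. For $q\in(0,1)$, \eqref{eq:derivs} and Gaussian integration by parts give
\[
\beta\,\partial_\beta\Phi=2K>0,\qquad \partial_q\Phi=\xi''(q)(A-2L)-1 .
\]
Thus $\Phi$ increases from $-q$ to $1-q$ as $\beta$ runs through $(0,\infty)$, and it has a unique zero $b(q)$. Analyticity and \eqref{eq:bprime} follow from the implicit function theorem and Sect.~\ref{sec:app-smooth}.

For each fixed $\beta$, we have $\Phi(\beta,q)>0$ for $q$ near $0$ and $\Phi(\beta,q)<0$ for $q$ near $1$. This gives the limits of $b$. Since $a\le b^2\xi_0''(1)$, we get $a\to0$ as $q\to0$. The density of $V_q$ is bounded below on $[-1,1]$, uniformly in $q\in[\frac12,1]$. So for $q$ near $1$ and some $c>0$,
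\[
a(q)\ge b^2\,\xi_0''(q)\,v(1)^2\,P(|V_q|\le1/b)\ge c\,b(q),
\]
which tends to infinity.
\end{proof}

By \eqref{eq:bprime}, $b'(q)>0$ whenever $a(q)\le1$. Near such a point we may use $\beta$ as the parameter on the curve. A dot will denote $\beta\,d/d\beta$ along the curve. Put
\[
\lambda=\xi'(q),\qquad \kappa=\xi''(q)\,\dot q .
\]
Since $\dot q=b/b'$, formula \eqref{eq:bprime} shows that
\begin{equation}\label{eq:kappa}
0<\kappa\le K/L\quad\text{if }a(q)\le1,\qquad\qquad \kappa=K/L\quad\text{if }a(q)=1 .
\end{equation}
Also $\dot h=h$ and $\dot\lambda=2\lambda+\kappa$. By \eqref{eq:app}, every Schwartz function $f$ therefore satisfies
\begin{equation}\label{eq:flow}
\beta\frac d{d\beta}\E f(Y)=\E\left[Yf'(Y)+\frac\kappa2f''(Y)\right].
\end{equation}

\subsection{Transversality}

The following lemma makes no reference to the model. Its proof occupies Sect.~\ref{sec:key}.

\begin{lemma}\label{lem:key}
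Let $\lambda>0$ and $Y=U+\sqrt\lambda Z$, where $U$ is any real random variable independent of $Z$. Define $A,K,L$ by \eqref{eq:AKL}, and let $q=\E m^2$ and $\kappa=K/L$. Write $\av{f}=\E[f(Y)v^2]/A$, and set
\[
B=-4\av{Ym}-2\kappa\left(1-5\av{m^2}\right).
\]
Then
\[
J:=2+B+\kappa\max\left\{0,\ \frac1\lambda-\frac Aq\right\}>0 .
\]
\end{lemma}

\begin{corollary}\label{cor:trans}
If $a(q)=1$, then $\dot a>0$ and $a'(q)>0$.
\end{corollary}

\begin{proof}
At such a point $\xi''(q)=1/A$, so $\dot q=\kappa A$. Also $\kappa=K/L$ by \eqref{eq:kappa}. By \eqref{eq:flow} and \eqref{eq:derivs}, $\dot A/A=B$. Since $a=\beta^2\xi_0''(q)A$, we obtain
\[
\dot a=2+B+\kappa A\,\frac{\xi'''(q)}{\xi''(q)} .
\]
The ratio $t\xi''(t)/\xi'(t)$ is the mean of $p-1$ under the weights $pc_pt^{p-1}$. Its derivative in $\log t$ is a variance, so it is non-decreasing. Taking its logarithmic derivative at $t=q$ gives
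\[
\frac{\xi'''(q)}{\xi''(q)}\ge\frac{\xi''(q)}{\xi'(q)}-\frac1q=\frac1{A\lambda}-\frac1q .
\]
As $\xi'''\ge0$ as well, we conclude that $\dot a\ge J>0$. Finally, $a'=\dot a\,b'/b>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:AT}]
The function $a$ runs from $0$ to $\infty$, and its derivative is positive wherever $a=1$. So there is a unique $q_{AT}(H)$ with $a(q_{AT})=1$. We have $a<1$ to the left of this point and $a>1$ to its right. By the implicit function theorem $q_{AT}$ is real analytic, and hence so is
\[
\beta_{AT}(H)=b(q_{AT}(H),H).
\]
On $(0,q_{AT}]$ we have $b'>0$, so $b$ is an increasing bijection from this interval onto $(0,\beta_{AT}]$.

If $\beta\le\beta_{AT}$, then $Q_*$ has exactly one element $q_*$ in $(0,q_{AT}]$, and all of its other elements are larger and unstable. Thus $\alpha(\beta,\beta H)=a(q_*)\le1$, with equality only at $\beta=\beta_{AT}$. If $\beta>\beta_{AT}$, then the compact set $Q_*$ lies in $(q_{AT},1)$, so $\alpha(\beta,\beta H)>1$.
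\end{proof}

\begin{remark}\label{rem:ext}
Being the inverse of $b(\cdot,H)$ on $(0,q_{AT}(H)]$, the function $q_*$ is continuous on the set $\{(\beta,H):H>0,\ \beta\le\beta_{AT}(H)\}$. Since $b'(q_*)>0$, every point of this set has a neighborhood in the plane to which $q_*$ extends as a real analytic branch of fixed points.
\end{remark}

\section{An inequality for Gaussian convolutions}\label{sec:key}

In this section we prove Lemma \ref{lem:key}, and we use its notation. Abbreviate
\[
n=\av{m^2},\qquad z=\av{Ym},\qquad\text{so that}\qquad B=-4z-2\kappa(1-5n).
\]
Both $n$ and $z$ are positive. Since $y\coth y>1$ for $y\ne0$, we have $\kappa>1$. Define $y_*>0$ and $\tau\in(0,1)$ by
\[
y_*\coth y_*=\kappa,\qquad \tau=\kappa\,v(y_*)=\frac{2y_*}{\sinh2y_*}.
\]
We first collect the consequences of the definition of $\kappa$, and then those of the Gaussian smoothing.

\subsection{Consequences of the choice of $\kappa$}

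\begin{lemma}\label{lem:kappa}
We have
\[
z\le\kappa n,\qquad \av{Y^2}\le\kappa z,\qquad L/q\le v(y_*).
\]
\end{lemma}

\begin{proof}
The function $(y-\kappa m)mv$ has mean zero, and for $y\neq0$ it has the sign of $|y|-y_*$. So if $\psi$ is even, bounded and non-increasing in $|y|$, then
\[
\E[(Y-\kappa m)mv\,\psi(Y)]=\E[(Y-\kappa m)mv\,(\psi(Y)-\psi(y_*))]\le0 .
\]
The choices $\psi=v$ and $\psi=yv/m=2y/\sinh2y$ give the first two inequalities.

For the third, note that $y\coth y=\int_0^1(1-\theta^2m^2)^{-1}d\theta=\Lambda(\cosh^2y)$, where
\[
\Lambda(x)=\int_0^1\frac{x}{(1-\theta^2)x+\theta^2}\,d\theta
\]
is concave and strictly increasing. Reweight the law of $Y$ by $m^2v/L$. Under this probability measure, $Y\coth Y$ has mean $\kappa$ and $\cosh^2Y$ has mean $q/L$. Jensen's inequality gives $\Lambda(\cosh^2y_*)=\kappa\le\Lambda(q/L)$, that is, $\cosh^2y_*\le q/L$.
\end{proof}

\subsection{Consequences of Gaussian smoothing}

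Lemma \ref{lem:key} involves only even functions of $Y$, so we may assume that $U$ is symmetric. The density $\rho$ of $Y$ is then even. It is positive, and it is bounded together with all of its derivatives. Let $w=\rho'/\rho$. The function $\rho(y)e^{y^2/2\lambda}$ is a mixture of exponentials, so it is log-convex. Since $w$ is odd, this gives
\begin{equation}\label{eq:w}
w'\ge-\frac1\lambda,\qquad w(y)\ge-\frac y\lambda\quad\text{for }y\ge0 .
\end{equation}
In particular $\rho w^2\le\rho''+\rho/\lambda$ is bounded, and all of the integrals below converge.

\begin{lemma}\label{lem:first}
We have
\[
2+\frac\kappa\lambda\ge\frac{1-3n}n\qquad\text{and}\qquad\frac{\kappa A}q\le\tau\left(2+\frac\kappa\lambda\right).
\]
\end{lemma}

\begin{proof}
If $f$ is an odd Schwartz function that is non-negative on $[0,\infty)$, then \eqref{eq:w} gives
\[
\E f'(Y)=-\E[f(Y)w(Y)]\le\frac1\lambda\E[Yf(Y)].
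\]
With $f=mv^2$ and Lemma \ref{lem:kappa}, we get $1-5n\le z/\lambda\le\kappa n/\lambda$. This is the first claim. With $f=mv$, we get $A-2L\le K/\lambda=\kappa L/\lambda$, so $A/L\le2+\kappa/\lambda$. Multiplying by $\kappa L/q\le\tau$ gives the second claim.
\end{proof}

\begin{lemma}\label{lem:B}
We have
\[
B\ge-2\kappa(1-3n)\qquad\text{and}\qquad B\ge2\sqrt2-4-\frac\kappa{2\lambda}.
\]
\end{lemma}

\begin{proof}
The first bound follows from $z\le\kappa n$. For the second, we use \eqref{eq:derivs}, two integrations by parts and \eqref{eq:w} to get
\[
-2(1-5n)=\frac1{2A}\int(v^2)''\rho=\frac1{2A}\int v^2\rho''=\frac12\av{w^2+w'}\ge\frac12\av{w^2}-\frac1{2\lambda}.
\]
Integrating $(yv^2)'\rho$ by parts gives $4z-1=\av{Yw}$. By the Cauchy--Schwarz inequality and Lemma \ref{lem:kappa},
\[
(4z-1)^2\le\av{Y^2}\av{w^2}\le\kappa z\av{w^2}.
\]
Therefore
\[
B\ge-4z+\frac{(4z-1)^2}{2z}-\frac\kappa{2\lambda}=4z+\frac1{2z}-4-\frac\kappa{2\lambda}\ge2\sqrt2-4-\frac\kappa{2\lambda}.\qedhere
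\]
\end{proof}

\subsection{Main estimate}

\begin{proof}[Proof of Lemma \ref{lem:key}]
The second bound of Lemma \ref{lem:first} gives
\begin{equation}\label{eq:J}
J\ge(1-\tau)\left(2+\frac\kappa\lambda\right)+B .
\end{equation}
We distinguish three cases, using that $10<\sinh3<\cosh3<11$.

\emph{Case 1: $y_*\ge3/2$.} Here $\tau\le3/\sinh3<3/10$. By \eqref{eq:J} and the second bound of Lemma \ref{lem:B},
\[
J\ge2\sqrt2-2-2\tau+\left(\frac12-\tau\right)\frac\kappa\lambda>2\sqrt2-\frac{13}5>0 .
\]

\emph{Case 2: $\kappa(1-3n)<1$.} The first bound of Lemma \ref{lem:B} gives $J\ge2+B>0$.

\emph{Case 3: $y_*<3/2$ and $\kappa(1-3n)\ge1$.} Here $1-3n>0$ and $3\kappa n\le\kappa-1$. By \eqref{eq:J} and the first bounds of Lemmas \ref{lem:first} and \ref{lem:B},
\[
J\ge\frac{1-3n}n\,(1-\tau-2\kappa n)\ge\frac{1-3n}{3n}\,(5-2\kappa-3\tau).
\]
Let $x=2y_*\in(0,3)$. Then $2\kappa=x(1+\cosh x)/\sinh x$ and $\tau=x/\sinh x$. So $5-2\kappa-3\tau$ has the sign of
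\[
\frac{5\sinh x-4x-x\cosh x}{x^3}=\frac13-\sum_{j\ge3}\frac{2j-4}{(2j+1)!}\,x^{2j-2}.
\]
The series shows that this function is decreasing on $(0,\infty)$. At $x=3$ its numerator exceeds $50-12-33>0$. It is therefore positive on $(0,3)$, and $J>0$.
\end{proof}

\section{The RS phase}\label{sec:RS}

\subsection{The monotonicity formula}

\begin{proof}[Proof of Proposition \ref{prop:mono}]
We use the notation of Sect.~\ref{sec:AT}, with $q=q_*$. Since $t$ is fixed, $s=\xi'(t)-\lambda$ satisfies $\dot s=2s-\kappa$. By \eqref{eq:g} and \eqref{eq:flow},
\[
\dot g(t)=-\E\left[Yr_y+\frac\kappa2r_{yy}\right]-(2s-\kappa)\E r_s,
\]
where $r$ and its derivatives are evaluated at $(s,Y)$. Substitute $\frac12r_{yy}=r_s-mr_y$. The terms $\kappa\E r_s$ cancel. As $r_y=-2mv\,\phi_s'(v)$, we obtain
\begin{equation}\label{eq:formula}
\dot g(t)=2\,\E\left[m^2v\,(Y\coth Y-\kappa)\,\phi_s'(v)\right]-2s\,\E r_s .
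\end{equation}
The function $y\coth y$ is increasing in $|y|$. The function $\phi_s'(v(y))$ is non-decreasing in $|y|$, because $\phi_s$ is concave. Apply Chebyshev's association inequality to these two functions, under the law of $Y$ reweighted by $m^2v/L$. Together with \eqref{eq:kappa}, this gives
\[
\E\left[m^2v\,(Y\coth Y-\kappa)\,\phi_s'(v)\right]\ge\left(\frac KL-\kappa\right)\E\left[m^2v\,\phi_s'(v)\right]\ge0 .
\]
The remaining term in \eqref{eq:formula} is $-2s\,\E r_s=2s\,\E u_{xx}^2(t,X_t)>0$.
\end{proof}

The weight $\xi_0''$ in the definition of $D$ does not depend on $\beta$, and $g(q_*)=0$. Under the assumptions of Proposition \ref{prop:mono}, it follows that
\begin{equation}\label{eq:Ddot}
\dot D(t)=\int_{q_*}^t\xi_0''(y)\,\dot g(y)\,dy>0,\qquad q_*<t\le1 .
\end{equation}

\subsection{The critical temperature}

\begin{lemma}\label{lem:interval}
For each $H\ge0$ there is a $\beta_c(H)\in(0,\infty)$ such that $(\beta,\beta H)\in RS$ if and only if $\beta\le\beta_c(H)$. For $H>0$ we have $\beta_c(H)\le\beta_{AT}(H)$.
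\end{lemma}

\begin{proof}
By Corollary \ref{cor:closed}, it suffices to show that the set of such $\beta$ is bounded and is preserved when $\beta$ is decreased.

Let $H>0$, and suppose that $(\beta_1,\beta_1H)\in RS$. By Lemma \ref{lem:crit} and Theorem \ref{thm:AT}, $\beta_1\le\beta_{AT}(H)$ and the Parisi measure is $\delta_{q_*}$. For $\beta\le\beta_1$, write $q_*(\beta)$ and $D_\beta$ for the corresponding objects at $(\beta,\beta H)$. Fix $\beta_0<\beta_1$ and $t\in(q_*(\beta_0),1]$. Let $\beta'$ be the largest $\beta\le\beta_1$ with $q_*(\beta)\le t$, and note that $\beta'>\beta_0$. Either $\beta'=\beta_1$ or $q_*(\beta')=t$. In both cases $D_{\beta'}(t)\le0$. By \eqref{eq:Ddot},
\[
D_{\beta_0}(t)<D_{\beta'}(t)\le0 .
\]
As $t$ was arbitrary, Lemma \ref{lem:crit} shows that $(\beta_0,\beta_0H)\in RS$.

Now let $H=0$. If $q\in Q_*$ and $q>0$, then the Gaussian Poincar\'e inequality, which is strict for nonlinear functions, gives
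\[
q=\operatorname{Var}m(Y)<\xi'(q)A\le q\,\xi''(q)A .
\]
So such a $q$ is unstable, and the only candidate is $\delta_0$. For this measure, $g(t)=1-t-r(\beta^2\xi_0'(t),0)$. By \eqref{eq:r}, for each $t>0$ this is strictly increasing in $\beta$ and tends to $1-t$ as $\beta\to\infty$. The claim follows from Lemma \ref{lem:crit}.
\end{proof}

\subsection{Regularity of the phase boundary}

\begin{lemma}\label{lem:lip}
The function $\beta_c$ is locally Lipschitz on $(0,\infty)$.
\end{lemma}

\begin{proof}
Fix $H_0>0$ and let $\beta_0=\beta_c(H_0)$. We work in a neighborhood of $(\beta_0,H_0)$ on which the branch $q=q(\beta,H)$ of Remark \ref{rem:ext} is defined, and we take $\mu=\delta_q$. By Lemma \ref{lem:crit} and Theorem \ref{thm:AT}, a point of this neighborhood is RS if and only if $D\le0$ on $[q,1]$.

For $x\in[0,1]$, let $t_x=q+x(1-q)$ and
\[
\Psi(\beta,H,x)=\int_0^1(1-\theta)\,D''(t_{\theta x})\,d\theta,\qquad M(\beta,H)=\max_{x\in[0,1]}\Psi(\beta,H,x).
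\]
By \eqref{eq:g}, Lemma \ref{lem:r} and Sect.~\ref{sec:app-smooth}, $\Psi$ is $C^1$ up to and including $x=0$ and $x=1$. Since $D(q)=D'(q)=0$, we have
\[
D(t_x)=(t_x-q)^2\,\Psi(\beta,H,x),\qquad \Psi(\beta,H,0)=\tfrac12\xi_0''(q)\left(\alpha(q,\beta,\beta H)-1\right).
\]
So replica symmetry is equivalent to $M\le0$. By the definition of $\beta_c$ and continuity, $M(\beta_0,H_0)=0$.

We claim that $\partial_\beta\Psi(\beta_0,H_0,x)>0$ at every maximizer $x$. If $x=0$, then $\alpha=1$, and the claim is Corollary \ref{cor:trans}. If $0<x<1$, then $D(t_x)=D'(t_x)=0$. Hence $\beta\,\partial_\beta\Psi=\dot D(t_x)/(t_x-q)^2$, which is positive by \eqref{eq:Ddot}. The case $x=1$ does not occur, because $D(1)=0$ and $D'(1)<0$ would contradict $D\le0$.

By compactness, there are constants $c,C>0$, a neighborhood $V\subset[0,1]$ of the set of maximizers, and a rectangle $R$ centered at $(\beta_0,H_0)$ with the following properties. We have $\partial_\beta\Psi\ge c$ on $R\times V$ and $|\partial_H\Psi|\le C$ on $R\times[0,1]$, and for every point of $R$ the maximum of $\Psi$ is attained in $V$. It follows that within $R$,
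\[
M(\beta',H)-M(\beta,H)\ge c(\beta'-\beta)\quad\text{for }\beta'\ge\beta,\qquad |M(\beta,H)-M(\beta,H')|\le C|H-H'|.
\]
So for $H$ near $H_0$, the function $M(\cdot,H)$ changes sign at exactly one point of $R$. By Lemma \ref{lem:interval}, this point is $\beta_c(H)$. The two inequalities give $|\beta_c(H)-\beta_c(H')|\le(C/c)|H-H'|$.
\end{proof}

\begin{lemma}\label{lem:zero}
The function $\beta_c$ is continuous at $H=0$.
\end{lemma}

\begin{proof}
Since $RS$ is closed, Lemma \ref{lem:interval} gives $\limsup_{H\to0}\beta_c(H)\le\beta_c(0)$. For the other direction, fix $\beta<\beta_c(0)$. We show that $(\beta,h)\in RS$ for all small $h$.

By the strict monotonicity in the proof of Lemma \ref{lem:interval}, the function $D$ at $h=q=0$ is negative on $(0,1]$. Since $0$ is stable at $\beta_c(0)$, we have $\xi''(0)<1$. Choose $t_0\in(0,1)$ with $\xi''(t_0)<1$. At $h=0$ and $q\in(0,t_0]$, we have $\E m^2\le\xi'(q)<q$. By the intermediate value theorem, $q_h=\min Q_*(\beta,h)$ therefore tends to $0$ with $h$.

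Take $\mu=\delta_{q_h}$ with $h$ small. On $[q_h,t_0]$ we have $g'\le\xi''(t_0)-1<0$, so $D\le0$ there. On $[t_0,1]$, the function $D$ converges uniformly to its value at zero field, which is negative. Lemma \ref{lem:crit} completes the proof.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:main}}

Theorem \ref{thm:main} is the combination of Lemmas \ref{lem:interval}, \ref{lem:lip} and \ref{lem:zero}.

\begin{proof}[Proof of Corollary \ref{cor:main}]
In the coordinates $(\beta,H)$, the two phases are the regions on either side of the graph of a positive continuous function. So they are connected. Next, solving the Parisi PDE for $\mu=\delta_q$ gives
\begin{equation}\label{eq:RSfunc}
\cP(\delta_q)=\E\log\cosh Y+\frac12\int_q^1(1-t)\xi''(t)\,dt .
\end{equation}
Let $f(\beta)$ be this quantity along the branch of Remark \ref{rem:ext} if $H>0$, and at $q=0$ if $H=0$. By Sect.~\ref{sec:app-smooth}, $f$ is real analytic on $(0,\beta_c+\eps)$ for some $\eps>0$. By Theorem \ref{thm:main}, $F=f$ on $(0,\beta_c]$ and $F<f$ on $(\beta_c,\beta_c+\eps)$. Both remaining claims follow.
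\end{proof}

\section{Re-entrance in the coordinate directions}\label{sec:re}

In this section $\zeta\equiv1$ and $h>0$. We call $(\beta,h)$ \emph{strictly RS} if there is a $q\in Q_*$ with $\alpha(q,\beta,h)<1$ and $D<0$ on $(q,1]$. Such a point is in $RS$, and $q=q_*$. At a strictly RS point, define
\[
I(s)=\int_0^s\E r(s',Y)\,ds',\qquad \Sigma(\beta,h)=I(\infty)-\int_q^1(1-y)\xi''(y)\,dy .
\]
Write $s(t)=\xi'(t)-\xi'(q)$. By \eqref{eq:g},
\begin{equation}\label{eq:DI}
\beta^2D(t)=\int_q^t(1-y)\xi''(y)\,dy-I(s(t)).
\end{equation}
In particular, $\Sigma\ge-\beta^2D(1)>0$. This number is the threshold for the effect of a term of high degree.

\begin{lemma}\label{lem:pert}
Fix $\xi_0$ and $(\beta,h)$, and consider the models $\xi_0+\eps t^p$ with $\eps>0$.
\begin{enumerate}
\item Suppose that $(\beta,h)$ is strictly RS for $\xi_0$. If $\beta^2\eps<\Sigma(\beta,h)$, then it is strictly RS for all large $p$. If $\beta^2\eps>\Sigma(\beta,h)$, then it is RSB for all large $p$.
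\item Suppose that $(\beta,h)$ is RSB for $\xi_0$. If $\eps$ is small enough, then it is RSB for all $p\geq 2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) As $p\to\infty$, the perturbation and its derivatives tend to zero uniformly on compact subsets of $[0,1)$. The function $\Phi$ from the proof of Lemma \ref{lem:curve} has $\partial_q\Phi<0$ at $q$. So the perturbed models have fixed points $q_p\to q$. Let $g_p$ and $D_p$ be the functions attached to $\delta_{q_p}$.

Choose $t_0\in(q,1)$ such that $g'<0$ on $[q,t_0]$. For large $p$ we have $g_p'<0$ on $[q_p,t_0]$. Thus the value of $\alpha$ at $q_p$ is less than one, and $D_p<0$ on $(q_p,t_0]$. By Theorem \ref{thm:AT}, $q_p$ is the only stable fixed point. The phase is therefore decided by the sign of $D_p$ on $[t_0,1]$.

We apply \eqref{eq:DI} to the perturbed model. Since $r\le e^{-s/2}$, the function $I$ is $1$-Lipschitz, and its perturbed version converges to it uniformly on $[0,\infty)$. Hence, uniformly in $t\in[t_0,1]$,
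\[
\beta^2D_p(t)=\int_q^t(1-y)\xi''(y)\,dy+\beta^2\eps\,\theta_p(t)-I\left(s(t)+\beta^2\eps pt^{p-1}\right)+o(1),
\]
where
\[
\theta_p(t)=\int_0^t(1-y)p(p-1)y^{p-2}\,dy=t^{p-1}\left(1+(p-1)(1-t)\right)\in[0,1].
\]
In particular $\beta^2D_p(1)\to\beta^2\eps-\Sigma$. This proves the claim when $\beta^2\eps>\Sigma$.

Now suppose that $\beta^2\eps<\Sigma$, and write $x=t^{p-1}$. Where $x\ge p^{-1/2}$, the argument of $I$ is at least $\beta^2\eps\sqrt p$. There we have $\beta^2D_p(t)\le\beta^2\eps-\Sigma+o(1)$. Where $x\le p^{-1/2}$, we have $\theta_p(t)\le x(1-\log x)=o(1)$, and so $D_p(t)\le\max_{[t_0,1]}D+o(1)$. Both bounds are negative for large $p$.

(2) Let $\gamma=\min_q\cP(\delta_q)-F>0$. By \eqref{eq:RSfunc} and the convexity of $\log\cosh$, the perturbation does not decrease $\cP(\delta_q)$ for any $q$. In \eqref{eq:parisi}, the perturbation adds to $H_N$ an independent Gaussian process of variance $N\beta^2\eps$. By Jensen's inequality, it raises $F$ by at most $\beta^2\eps/2$. It suffices to take $\beta^2\eps<2\gamma$.
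\end{proof}

\begin{lemma}\label{lem:largeh}
Fix $\xi_0$ and $\beta$. For all large $h$ the point $(\beta,h)$ is strictly RS, and as $h\to\infty$,
\[
\Sigma(\beta,h)=(1+o(1))\,4h\,e^{-2h+2\xi'(1)}.
\]
\end{lemma}

\begin{proof}
Let $q\in Q_*$. By \eqref{eq:g} and \eqref{eq:r}, on $[q,1]$ we have
\[
g'\le\xi''(1)\,\E\sech Y-1\le2\xi''(1)e^{-h+\xi'(1)/2}-1 .
\]
This is negative for large $h$, which proves the first claim. Similarly $1-q=\E v=O(e^{-2h})$, so the second term in $\Sigma$ is $O(e^{-4h})$.

Let $S(y)=\log(2\cosh y)-y\tanh y$. Then $S'=-yv$, so $\frac12S''+mS'=-\frac12v$. Equivalently, the bounded function $f=S\cosh$ satisfies $f''-f=-\sech$. Therefore
\[
\frac{d}{ds}\left(e^{-s/2}\sech(y)\,\E f(y+\sqrt sZ)\right)=-\frac12r(s,y).
\]
Integrating over $s$ gives $I(\infty)=2\E S(Y)$. Now $0\le S(y)\le(1+2|y|)e^{-2y}$, and $S(y)\sim2ye^{-2y}$ as $y\to\infty$. Since $q\to1$, dominated convergence gives
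\[
\frac{e^{2h}}{2h}\,\E S(Y)\to\E e^{-2\sqrt{\xi'(1)}Z}=e^{2\xi'(1)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reentrance}]
(1) We add $k$ monomials, one at a time. By Lemma \ref{lem:largeh}, there is a field $h_0$ at which $\xi_0$ is strictly RS. Suppose that we have a model and fields $h_0<\dots<h_{2j}$ such that the model is strictly RS at the fields of even index and RSB at those of odd index.

Choose $\eps<\eta/k$ so small that $\beta^2\eps<\Sigma$ at the fields of even index, and that Lemma \ref{lem:pert}(2) applies at those of odd index. By Lemma \ref{lem:largeh}, there is a strictly RS field $h_{2j+1}>h_{2j}$ with $\Sigma(\beta,h_{2j+1})<\beta^2\eps$. Add $\eps t^p$ to the model, with $p$ large. By Lemma \ref{lem:pert}, the new model keeps the stated properties at $h_0,\dots,h_{2j}$, and it is RSB at $h_{2j+1}$. Lemma \ref{lem:largeh}, applied to the new model, provides a strictly RS field $h_{2j+2}>h_{2j+1}$. This completes the inductive step.

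(2) Take $\xi_0=t^2/2$. By Lemma \ref{lem:largeh}, the points $(1,h)$ and $(2,h)$ are strictly RS for large $h$, and $\Sigma(2,h)/\Sigma(1,h)\to e^6>4$. So we can fix $h$ and $\eps$ with
\[
\Sigma(1,h)<\eps<\tfrac14\Sigma(2,h).
\]
The claim follows from Lemma \ref{lem:pert}(1), with $p$ large.
\end{proof}

\section{Appendix}

\subsection{The optimality conditions in a random field}\label{sec:app-field}
For a constant field, the proof of \cite[Lemma 3.2]{JT17} establishes that
\[
\left|\cP(\tilde\mu)-\cP(\mu)-\int G_\mu\,d(\tilde\mu-\mu)\right|\le C(\xi)\left(\int_0^1\left|\tilde\mu[0,t]-\mu[0,t]\right|dt\right)^2,
\]
with a constant that does not depend on the field. The sign of the field plays no role, since $u_\mu$ is even in $x$. We have $|u_x|\le1$ and $\E|\zeta|<\infty$, so we may average this inequality over $\zeta$. Strict convexity also survives averaging. Hence $\mu$ is the minimizer if and only if $\int G_\mu\,d(\tilde\mu-\mu)\ge0$ for all $\tilde\mu\in\Pr([0,1])$. This is \eqref{eq:opt}.

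\subsection{Dependence on the parameters}\label{sec:app-smooth}
Let $Y=h\zeta+\sqrt\lambda Z$ with $h,\lambda>0$, and let $f$ be a Schwartz function. Since $h\zeta=Y-\sqrt\lambda Z$, we have $|\zeta^kf^{(j)}(Y)|\le C(1+|Z|)^k$, locally uniformly in $(h,\lambda)$. So $\E f(Y)$ is smooth in $(h,\lambda)$, with no moment assumption on $\zeta$, and
\begin{equation}\label{eq:app}
\partial_\lambda\E f(Y)=\tfrac12\E f''(Y),\qquad (h\partial_h+2\lambda\partial_\lambda)\E f(Y)=\E[Yf'(Y)].
\end{equation}
By Lemma \ref{lem:r}, the same argument shows that $\E r(s,Y)$ is smooth on $\{s\ge0,\ h>0,\ \lambda>0\}$.

Now let $f$ be one of $v$, $v^2$ and $\log\cosh$. Each of these extends holomorphically to a neighborhood of the double sector $\{|\operatorname{Im}y|\le|\operatorname{Re}y|\}$, and on this sector $|f(y)|\le C(1+|y|)$. With $\sigma=\sqrt\lambda/h$,
\[
\E f(Y)=\E\int_\R f(h(\zeta+x))\,\frac{e^{-x^2/2\sigma^2}}{\sqrt{2\pi}\,\sigma}\,dx .
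\]
By dominated convergence, the right side is holomorphic in $(h,\sigma)$ for $|\arg h|<\pi/4$ and $|\arg\sigma|<\pi/4$. Thus $\E f(Y)$ is real analytic in $(h,\lambda)\in(0,\infty)^2$.

\end{document}
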